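# The Cost of Freezing a Residual in the Kojima–Megiddo–Mizuno Infeasible-Interior-Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** To detect infeasibility, Kojima, Megiddo, and Mizuno modified their algorithm so that a residual is frozen once it meets its tolerance. We show that, with unbalanced relative tolerances, this modification destroys polynomiality even when the initial point dominates an optimal solution. For any fixed relative primal tolerance in $(0,1]$, we construct linear programs in $n$ variables and dual tolerances, both of encoding length polynomial in $n$. On them the original algorithm takes polynomially many iterations and the modified one takes $2^{\Omega(n)}$, for all admissible primal and dual step lengths. For common step lengths and the tightest residual safeguards, we also bound the number of iterations needed to meet the complementarity tolerance. The bound is linear in the ratio of the relative feasibility and complementarity tolerances. It is attained up to polylogarithmic factors when the dual tolerance is small enough.

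## 1. Introduction

Kojima, Megiddo, and Mizuno [7] proved global convergence of a primal-dual infeasible-interior-point algorithm by controlling its step lengths. Polynomial bounds for closely related algorithms followed (Zhang [15], Mizuno [8], Roos [10]; see also Wright [13, Chapter 6]). These bounds hold when the initial point dominates an optimal solution. The present paper shows that this hypothesis does not give a polynomial bound for the second algorithm of [7], the one designed for problems without interior feasible solutions.

Let $A$ be a matrix of full row rank with $n$ columns. We study the pair

$$\mathcal P:\ \min\{c^Tx : Ax=b,\ x\ge0\},\qquad \mathcal D:\ \max\{b^Ty : A^Ty+z=c,\ z\ge0\}.$$

A point $(x,y,z)$ has residuals $r_p=Ax-b$ and $r_d=A^Ty+z-c$, and total complementarity, or *gap*, $g=x^Tz$. Starting from $(x^1,y^1,z^1)$ with $x^1,z^1>0$, the algorithm seeks a point with $x,z>0$ and

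$$g\le\epsilon,\qquad \|r_p\|\le\epsilon_p,\qquad \|r_d\|\le\epsilon_d. \tag{1}$$

Dividing by the initial values gives the *relative tolerances*

$$\epsilon'=\epsilon/g_1,\qquad \epsilon_p'=\epsilon_p/\|r_p^1\|,\qquad \epsilon_d'=\epsilon_d/\|r_d^1\|.$$

The initial point *dominates* $(\bar x,\bar y,\bar z)$ if $\bar x\le x^1$ and $\bar z\le z^1$.

The *original algorithm* [7, Section 2] reduces both residuals in every iteration. The *modified algorithm* [7, Section 5] freezes a residual as soon as it is within its tolerance. Theorems 5.1–5.3 of [7] on infeasibility concern the modified algorithm. Freezing looks harmless, since it only gives up accuracy that was not requested. For every fixed choice of the parameters $\gamma,\beta_1,\beta_2,\beta_3$ of the algorithm, we prove the following.

(a) Fix $\epsilon_p'\in(0,1]$. There are problems of polynomial encoding length, with $\epsilon_d'=2^{-\mathrm{poly}(n)}$, on which every run of the modified algorithm needs $2^{\Omega(n)}$ iterations to reach (1). Every run of the original algorithm reaches (1) in polynomially many. Distinct primal and dual step lengths are allowed, and the initial point dominates an optimal solution by any prescribed factor.

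(b) Suppose that the initial point dominates an optimal solution, the primal and dual step lengths are equal, and the safeguards on the residuals are tight at the initial point. Then the gap falls to $\epsilon$ within
$$O\Bigl(n\log\frac1{\epsilon'}+n\,\frac{\epsilon_p'+\epsilon_d'}{\epsilon'}\Bigr)$$
iterations.

(c) The second term in (b) is necessary. There are problems with $n=O(\log^2(1/\epsilon'))$ and a dominating initial point on which every run of the modified algorithm with equal step lengths needs $\Omega(n^{-7}\epsilon_p'/\epsilon')$ iterations to bring the gap to $\epsilon$. Here $\epsilon_p'\le1$, and $\epsilon_d'$ is below a fixed power of $\epsilon'$.

In the setting of (b) and (c), a fixed primal tolerance thus makes the worst-case cost grow like $1/\epsilon'$, up to logarithmic factors. The same rate holds for the original algorithm if the initial point dominates only a feasible solution (Corollary 5.2).

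We know of no earlier iteration bound, upper or lower, for the modified algorithm. Lower bounds for feasible interior-point algorithms include powers of $n$ (Todd and Ye [11], Deza, Nematollahi, and Terlaky [5]). They also include the exponential bound of Allamigeon, Benchimol, Gaubert, and Joswig [1], whose data have exponential encoding length. Two other works are related in mechanism. Tsuchiya, Lourenço, Muramatsu, and Okuno [12] show that the ratio of the primal and dual perturbations determines the limiting value of a singular semidefinite program. Graven and Nannicini [6] show that the subproblems of iterative refinement can have very large solutions.

Our examples use Yarotsky's sawtooth approximation of the parabola [14] in polyhedral form (Beach, Hildebrand, and Huchette [3]; see also Ben-Tal and Nemirovski [4]). Parametric linear programs with exponentially many pieces go back to Murty [9], among others. The idea of counting the straight segments needed to follow such a path comes from [1] and Allamigeon et al. [2]. That count alone gives only the square root of the ratio in (c). We obtain the full ratio by also measuring the gap that each step loses to second order.

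Section 2 states the two algorithms and some basic estimates. Section 3 proves (b). Sections 4 and 5 prove (a) and (c).

## 2. The Original and the Modified Algorithm

Fix $0<\gamma<1$ and $0<\beta_1<\beta_2<\beta_3<1$. The positive constants $\kappa_i$, and those hidden by $O$ and $\Omega$, depend only on these four numbers unless we say otherwise. Write $\mu=g/n$ and $e=(1,\dots,1)^T$. Given $\gamma_p,\gamma_d>0$, let $\mathcal N$ consist of the points with $x,z>0$ such that

$$\begin{gathered}x_iz_i\ge\gamma\mu\quad(i=1,\dots,n),\\ \|r_p\|\le\max\{g/\gamma_p,\ \epsilon_p\},\qquad \|r_d\|\le\max\{g/\gamma_d,\ \epsilon_d\}.\end{gathered}$$

We omit the iteration index when only one iteration is involved.

**Algorithm 2.1** ([7]).

*Step 1:* Take $(x^1,y^1,z^1)\in\mathcal N$ and set $k=1$.

*Step 2:* Terminate if the current point satisfies (1).

*Step 3:* In the original algorithm set $\chi_p=\chi_d=1$. In the modified algorithm set $\chi_p=0$ if $\|r_p\|\le\epsilon_p$ and $\chi_p=1$ otherwise, and define $\chi_d$ likewise. Solve
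$$A\Delta x=-\chi_pr_p,\qquad A^T\Delta y+\Delta z=-\chi_dr_d,\qquad z_i\Delta x_i+x_i\Delta z_i=\beta_1\mu-x_iz_i\quad(\text{all } i). \tag{2}$$

*Step 4:* Find the supremum $\bar\alpha$ of those $\tilde\alpha\le1$ for which, for all $\alpha\in[0,\tilde\alpha]$, the point $(x,y,z)+\alpha(\Delta x,\Delta y,\Delta z)$ lies in $\mathcal N$ and has gap at most $(1-\alpha(1-\beta_2))g$.

*Step 5:* Move to any point $(x+\alpha_p\Delta x,\ y+\alpha_d\Delta y,\ z+\alpha_d\Delta z)\in\mathcal N$ with $\alpha_p,\alpha_d\in(0,1]$ and
$$g_{k+1}\le(1-\bar\alpha(1-\beta_3))g_k. \tag{3}$$

*Step 6:* Return to Step 2 with $k+1$ in place of $k$.

A *run* is any sequence of iterates that these rules permit, so the step lengths may be chosen with full knowledge of the problem. A run has *common step lengths* if $\alpha_p=\alpha_d=:\alpha_k$ in every iteration $k$. The choice $\alpha_k=\bar\alpha$ is permitted unless the gap vanishes there.

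The algorithms in [7] also halt when $\|(x,z)\|_1$ exceeds a threshold. We switch that test off. It can only interrupt a run, so it does not affect lower bounds on the number of iterations needed to reach (1).

By (2), $r_p^k=\theta_p^kr_p^1$ and $r_d^k=\theta_d^kr_d^1$ for nonincreasing sequences $\theta_p^k,\theta_d^k\in[0,1]$. If $r_p^1=0$, we put $\theta_p^k=\epsilon_p'=0$, and similarly for the dual. Once $\chi_p$ or $\chi_d$ is zero, it stays zero.

The first lemma is a form of the usual step length estimate [7, 8, 15]. Define

$$p_i=\Delta x_i/x_i,\qquad q_i=\Delta z_i/z_i,\qquad B=\max\{1,\ \max_i|p_iq_i|\}.$$

**Lemma 2.2.** *In every iteration of either algorithm:*

(i) $|p_i|,|q_i|\le2\sqrt B/\gamma$ *for all $i$;*

(ii) $-Bg\le\Delta x^T\Delta z\le\min\{\gamma^{-2},\ 2\gamma^{-2}-\gamma B/n\}\,g$;

(iii) $\bar\alpha\ge\kappa_1/B$, *where* $\kappa_1=\min\{\beta_1(1-\gamma)/2,\ \beta_2-\beta_1\}$.

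*Proof:* By (2), $p_i+q_i=\beta_1\mu/(x_iz_i)-1$, so $|p_i+q_i|\le1/\gamma$. The numbers $p_i,q_i$ are the roots of $t^2-(p_i+q_i)t+p_iq_i$. Their absolute values are therefore at most $1/\gamma+\sqrt B$, which gives (i).

Next, $\Delta x^T\Delta z=\sum_ix_iz_ip_iq_i$ and $-B\le p_iq_i\le(p_i+q_i)^2/4\le\gamma^{-2}$. Hence $-Bg\le\Delta x^T\Delta z\le\gamma^{-2}g$. This proves (ii) if $B\le\gamma^{-2}$. Otherwise $p_iq_i=-B$ for some $i$. That term of the sum is at most $-\gamma B\mu$, and (ii) follows again.

For (iii), let $0\le\alpha\le\kappa_1/B$. A common step $\alpha$ gives the products and the gap

$$\begin{aligned}w_i(\alpha)&=(1-\alpha+\alpha^2p_iq_i)x_iz_i+\alpha\beta_1\mu,\\ g(\alpha)&=(1-\alpha+\alpha\beta_1)g+\alpha^2\Delta x^T\Delta z.\end{aligned} \tag{4}$$

Since $1-\alpha-\alpha^2B>0$, all $w_i(\alpha)$ are positive, so $x$ and $z$ stay positive along the step. Moreover,

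$$w_i(\alpha)-\gamma g(\alpha)/n\ge\alpha\mu\bigl(\beta_1(1-\gamma)-2\gamma\alpha B\bigr)\ge0,$$

and $(1-\alpha)g\le g(\alpha)\le(1-\alpha+\alpha\beta_2)g$. A residual within its tolerance remains so, and any other residual is multiplied by $1-\alpha$. Thus all conditions of Step 4 hold. ∎

**Lemma 2.3.** *There are constants $\kappa_2,\kappa_3$ such that every iteration with a common step length satisfies*
$$\alpha_kB_k\ge\kappa_2\qquad\text{and}\qquad g_{k+1}\le(1-\kappa_3\alpha_k)g_k.$$

*Proof:* By (3), (4) and Lemma 2.2,
$$(1-\beta_3)\kappa_1/B\le1-g_{k+1}/g_k\le\alpha+\alpha^2B.$$
This gives the first inequality with $\kappa_2=(1-\beta_3)\kappa_1/2$.

Let $a_0=\gamma^2(1-\beta_1)/2$. If $\alpha\le a_0$, then (4) and Lemma 2.2(ii) give $g_{k+1}/g_k\le1-\alpha(1-\beta_1)/2$. If $\alpha>a_0$, positivity of the new iterate gives $p_i,q_i>-1/a_0$. Since also $p_i+q_i\le1/\gamma\le1/a_0$, we have $B\le4/a_0^2$. Then (3) gives $g_{k+1}/g_k\le1-(1-\beta_3)\kappa_1a_0^2/4$, which suffices because $\alpha\le1$. ∎

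We also need the orthogonality relation used in [7, Lemma 4.2]. Suppose that the initial point dominates a feasible solution $(\bar x,\bar y,\bar z)$. At a given iterate put

$$\hat x=\bar x+\theta_p(x^1-\bar x),\qquad \hat z=\bar z+\theta_d(z^1-\bar z).$$

Then $\hat x-x$ lies in the kernel of $A$, and $\hat z-z$ lies in the range of $A^T$. Their orthogonality and the domination give

$$\hat x^Tz+\hat z^Tx=g+\hat x^T\hat z,\qquad \hat x^T\hat z\le\bar x^T\bar z+(\theta_p+\theta_d)g_1. \tag{5}$$

## 3. An Upper Bound

We call the safeguards *tight* if $\gamma_p\|r_p^1\|=g_1$ and $\gamma_d\|r_d^1\|=g_1$. No condition is imposed for a residual that is initially zero.

**Theorem 3.1.** *Suppose that the safeguards are tight and that the initial point dominates a feasible solution $(\bar x,\bar y,\bar z)$. Let*
$$h=\epsilon_p'+\epsilon_d'+\bar x^T\bar z/g_1,\qquad 0<\lambda\le1/2.$$
*Then every run of either algorithm with common step lengths performs $O(n\log(1/\lambda)+nh/\lambda)$ iterations with $g_k>\lambda g_1$.*

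*Proof:* Put $H=hg_1$. Membership in $\mathcal N$ gives $\theta_p\le\max\{g/g_1,\epsilon_p'\}$, and similarly for $\theta_d$. By (5),
$$\hat x^T\hat z\le2g+H,\qquad \hat x^Tz+\hat z^Tx\le3g+H. \tag{6}$$

Fix $\eta>0$. The iterations with $\eta<g_k\le2\eta$ split into at most three intervals, on each of which $(\chi_p,\chi_d)$ is constant. Let $I$ be one of them. Put $\tilde x=\bar x$ if $\chi_p=1$ and $\tilde x=\hat x$ if $\chi_p=0$, and define $\tilde z$ likewise. These vectors are constant on $I$, and $0\le\tilde x\le\hat x$, $0\le\tilde z\le\hat z$. Consider
$$V_k=\tilde x^Tz^k+\tilde z^Tx^k\ge0.$$

By (2), $x+\Delta x-\tilde x$ lies in the kernel of $A$, and $z+\Delta z-\tilde z$ lies in the range of $A^T$. Using (6) and Lemma 2.2(ii), we get

$$\begin{aligned}\tilde x^T(z+\Delta z)+\tilde z^T(x+\Delta x)&=\beta_1g+\Delta x^T\Delta z+\tilde x^T\tilde z\\&\le5\gamma^{-2}g+H-\gamma Bg/n.\end{aligned}$$

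Now $V_{k+1}$ is the convex combination of $V_k$ and the left-hand side, with weights $1-\alpha_k$ and $\alpha_k$. Lemma 2.3 therefore yields
$$V_{k+1}\le V_k+\alpha_k(10\gamma^{-2}\eta+H)-\gamma\kappa_2\eta/n\qquad(k\in I).$$

At the first index of $I$ we have $V_k\le6\eta+H$, by (6). Lemma 2.3 also gives $\sum_{k\in I}\alpha_k\le1+(\log2)/\kappa_3$. Summing over $I$ shows that $|I|=O(n(1+H/\eta))$. Finally, sum over the values $\eta=2^j\lambda g_1<g_1$, $j=0,1,\dots$. ∎

For an optimal solution, $\bar x^T\bar z=0$, and $\lambda=\epsilon'$ gives (b). If $\lambda$ is at most the smallest positive relative tolerance, then $g_k\le\lambda g_1$ implies (1). Under the hypotheses of (b), freezing is therefore harmless when the three relative tolerances are within polynomial factors of one another. We now turn to the case where they are not.

## 4. Lower Bounds – I

Let $\ell\ge1$ be an integer, let $0<\sigma\le1$, and let $\mathcal M$ be a finite set of positive integers. The problem $\mathcal L(\ell,\sigma,\mathcal M)$ has three variables $x_1,x_2,x_3$ of cost zero, with the equations
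$$x_2=0,\qquad x_3=\sigma.$$
The variable $x_1$ occurs in no equation. For each $M\in\mathcal M$ there is also a separate *block*, with variables $u,t_0$ and $t_j,s_j,s_j'$ $(1\le j\le\ell)$, and with equations

$$t_0+\frac{u}{M+1}=0,\qquad t_j+s_j-2t_{j-1}=0,\qquad t_j+s_j'+2t_{j-1}=0\quad(1\le j\le\ell).$$

Each block contributes $\sigma F$ to the objective, where $F=\sum_{j=1}^\ell4^{1-j}s_j$. All variables are nonnegative, and $n=3+|\mathcal M|(3\ell+2)$.

Each equation contains a variable that occurs in no other, so $A$ has full row rank. An optimal solution is given by $x_3^*=\sigma$, all other $x_i^*=0$, and $(y^*,z^*)=(0,c)$. Thus $x^*,z^*\le\sigma e$.

We always start from $(e,0,e)$, which dominates this solution by the factor $1/\sigma$ and has gap $g_1=n$. The parameters $\gamma_p,\gamma_d$ are arbitrary, provided that this point lies in $\mathcal N$.

**Theorem 4.1.** *Let $\ell\ge1$, let $\sigma\le1$ be a power of two, and let $0<\epsilon_p'\le1$. Put $n=3\ell+5$ and $\Lambda=n+\log(1/(\sigma\epsilon_p'))$. There is an integer $M$ with $\log M=O(n^4\Lambda^2)$ such that the following hold on $\mathcal L(\ell,\sigma,\{M\})$, with $\epsilon_d'=\sigma/(4M)$ and any $\epsilon\ge\epsilon_d'$.*

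(i) *Every run of the original algorithm reaches (1) in $O(n^8\Lambda^2)$ iterations.*

(ii) *Every run of the modified algorithm needs at least $2^{\ell-3}$ iterations to reach (1).*

The proof uses three lemmas. The first shows that $x_1,x_2,x_3$ limit the progress of a single iteration. Put
$$\xi=\frac{\sigma\beta_1\gamma^2}{2n^2}.$$

**Lemma 4.2.** *Every run of either algorithm on $\mathcal L(\ell,\sigma,\mathcal M)$ has these properties.*

(i) $\gamma\mu_{k+1}\ge2\xi g_k$.

(ii) $\theta_p^{k+1}\ge\xi\theta_p^k$ *and* $\theta_d^{k+1}\ge\xi\theta_d^k$.

(iii) *If $\chi_d=1$ in all iterations before $k$, then $x_1$ increases in each of them and $\theta_d^k\le g_k$. If $\chi_p=1$ in all iterations before $k$, then $\theta_p^k\le g_k$.*

*Proof:* At every iterate, $z_1=\theta_d$, $x_2=\theta_p$, $\sigma\le x_3\le1$ and $\Delta x_3\le0$. By (2), $x_3(z_3+\Delta z_3)\ge\beta_1\mu$. Also $x_3z_3\ge\gamma\mu$. Hence $x_3^kz_3^{k+1}\ge\beta_1\gamma\mu_k$, and
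$$g_{k+1}\ge x_3^{k+1}z_3^{k+1}\ge\sigma\beta_1\gamma\mu_k.$$
This is (i). The same estimate shows that the gap cannot vanish at $\bar\alpha$, so Step 5 can always be carried out.

If $\chi_d=1$, then $\Delta z_1=-z_1$, and (2) gives
$$\Delta x_1=\beta_1\mu/z_1>0. \tag{7}$$
Consequently,
$$2\xi g_k\le x_1^{k+1}z_1^{k+1}=(1-\alpha_d)(x_1^kz_1^k+\alpha_p\beta_1\mu_k)\le2(1-\alpha_d)g_k,$$
so $1-\alpha_d\ge\xi$. If $\chi_d=0$, then $\theta_d$ is unchanged. This proves (ii) for $\theta_d$.

Under the first hypothesis of (iii), equation (7) gives $x_1^k\ge1$, so $\theta_d^k\le x_1^kz_1^k\le g_k$. The claims about $\theta_p$ follow in the same way, with $(z_2,x_2)$ in place of $(x_1,z_1)$. ∎

Consider the modified algorithm with $\epsilon_p'\le1$. By the lemma, the primal residual is frozen whenever $g_k\le\epsilon_p'$, and the frozen value $\tau$ of $\theta_p$ satisfies
$$\xi\epsilon_p'\le\tau\le\epsilon_p'. \tag{8}$$

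After freezing, the part of $x^k$ in a given block lies in the polytope $\Pi$ of nonnegative solutions of
$$u+(M+1)t_0=(M+2)\tau,\qquad t_j+s_j=2t_{j-1},\qquad t_j+s_j'=4\tau-2t_{j-1}. \tag{9}$$
On $\Pi$, all $t_j\le2\tau$ and all $s_j,s_j'\le4\tau$.

The dual iterate satisfies $A^Ty+z=(1-\theta)c+\theta e$, where $\theta=\theta_d$. Let $f_\theta$ be the linear function on the block with these coefficients, all of which lie in $[0,1]$. By (9),
$$f_\theta=(1-\theta)\sigma F-\theta Mt_0-\theta\sum_{j=1}^\ell t_j+\theta(M+2+4\ell)\tau\quad\text{on }\Pi. \tag{10}$$

Let $v\in\Pi$ be the block part of $x^k$, and let $\theta=\theta_d^{k'}$ for any index $k'$. For $v'\in\Pi$, the difference $v-v'$ solves the homogeneous block equations. Thus $f_\theta(v-v')$ is its inner product with the block part of $z^{k'}$. Nonnegativity gives
$$f_\theta(v)-f_\theta(v')\le(x^k)^Tz^{k'}\qquad(v'\in\Pi). \tag{11}$$

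On $\Pi$, the least value of $F$ for a given $t_0\le\tau$ is nearly $t_0^2/\tau$. The next lemma uses this to show that, once the gap is small, $\min\{1,t_0/\tau\}$ must stay close to
$$\phi_k=\min\Bigl\{1,\ \frac{M\theta_d^k}{2\sigma(1-\theta_d^k)}\Bigr\}.$$

**Lemma 4.3.** *In a run of the modified algorithm with $\epsilon_p'\le1$, suppose that $g_{k_0}\le\eta$ and $\theta_d^{k_0}\le\eta$, where $\eta\le\min\{1/2,\epsilon_p'\}$. Define $\delta>0$ by*
$$\delta^2=4^{1-\ell}+\frac{4(\ell+1)\eta}{\sigma\tau}. \tag{12}$$
*Then, for every block and all $k,k'\ge k_0$:*

(i) *if $(x^k)^Tz^{k'}\le2\eta$, then $|\phi_k-\phi_{k'}|\le2\delta$;*

(ii) $0\le\phi_k-\phi_{k+1}\le2\delta$.

*Proof:* By (9), $s_js_j'=4\tau s_j-4t_{j-1}^2+t_j^2$. Multiplying by $4^{-j}$ and summing gives
$$\tau F=t_0^2-4^{-\ell}t_\ell^2+\sum_{j=1}^\ell4^{-j}s_js_j'.$$
Hence $\tau F\ge t_0^2-4^{1-\ell}\tau^2$ throughout $\Pi$. For any $t_0\in[0,\tau]$, the recursion $t_j=\min\{2t_{j-1},\,4\tau-2t_{j-1}\}$ defines a point of $\Pi$ with all $s_js_j'=0$. At that point $\tau F\le t_0^2$.

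Suppose that $(x^k)^Tz^{k'}\le2\eta$. Write
$$\theta=\theta_d^{k'},\qquad \rho=\frac{M\theta}{2\sigma(1-\theta)},\qquad a=t_0^k/\tau.$$
Let $v'$ be the point just constructed, with $t_0=\tau\phi_{k'}$. Completing the square in (10) and applying (11), we obtain
$$2\eta\ge(1-\theta)\sigma\tau\bigl[(a-\rho)^2-(\phi_{k'}-\rho)^2-4^{1-\ell}\bigr]-2\ell\theta\tau.$$
Since $\theta\le\eta\le1/2$ and $\tau\le1$, it follows that
$$(a-\rho)^2-(\phi_{k'}-\rho)^2\le\delta^2.$$

This implies $|\min\{1,a\}-\phi_{k'}|\le\delta$ in each of three cases:

- If $\rho\le1$, then $\phi_{k'}=\rho$ and $|a-\rho|\le\delta$.
- If $\rho>1$ and $a\ge1$, both numbers equal 1.
- If $\rho>1>a$, then $\phi_{k'}=1$ and $(1-a)^2\le(\rho-a)^2-(\rho-1)^2$.

The same estimate holds with $k'=k$, because $g_k\le\eta$. The triangle inequality proves (i).

By (2), $z^T\Delta x+x^T\Delta z=-(1-\beta_1)g<0$. Whatever the step lengths, at least one of
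$$(x^{k+1})^Tz^k=g_k+\alpha_pz^T\Delta x,\qquad (x^k)^Tz^{k+1}=g_k+\alpha_dx^T\Delta z$$
is therefore at most $\eta$. Now (ii) follows from (i) and the monotonicity of $\theta_d^k$. ∎

The last lemma shows that rule (3) forces the gap down before $\phi_k$ begins to move.

**Lemma 4.4.** *Let $\mathcal M=\{M\}$. Suppose that $\chi_d=1$ in iteration $k$, and that either $\chi_p=1$ or $M\theta_d\ge8\ell+4$. Then $g_{k+1}\le(1-\kappa_4n^{-4})g_k$ for a constant $\kappa_4$.*

*Proof:* By Lemma 4.2, $\theta_d\le g$ and $\chi_p\theta_p\le g$. We first show that
$$S:=\chi_p\theta_p\|z\|_1+\theta_d\|x\|_1\le4ng. \tag{13}$$

If $\chi_p=1$, apply (5) to the optimal solution. Since $\hat x\ge\theta_pe$ and $\hat z\ge\theta_de$, we get $S\le(2n+1)g$.

Let $\chi_p=0$. We have $\theta_dx_1=x_1z_1\le g$, and every coordinate of $x$ other than $x_1$ and $u$ is at most 4. It remains to bound $\theta_du$, and we may assume $u>\tau$. Then $\tau-t_0=(u-\tau)/(M+1)>0$.

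Let $v$ be the block part of $x$. Let $v''$ solve (9) with $t_0=2\tau$ and $t_1=\dots=t_\ell=0$. Apart from $u$, the coordinates of $v''$ are nonnegative and sum to $(4\ell+2)\tau$. Put
$$v'=(1-\zeta)v+\zeta v'',\qquad \zeta=\frac{\tau-t_0}{2\tau-t_0}\le\frac{u-\tau}{M\tau},$$
where $t_0$ and $u$ refer to $v$. Both the $t_0$- and the $u$-coordinate of $v'$ equal $\tau$, so $v'\in\Pi$. By (11),
$$g\ge\theta_d(u-\tau)-\zeta(4\ell+2)\tau\ge\tfrac12\theta_d(u-\tau).$$
Thus $\theta_du\le3g$, and (13) follows.

By (2), $\Delta x+\chi_p\theta_p(e-x^*)$ lies in the kernel of $A$, and $\Delta z+\theta_d(e-c)$ lies in the range of $A^T$. Their orthogonality, Lemma 2.2(i) and (13) give
$$-\Delta x^T\Delta z\le\frac{2\sqrt B}{\gamma}S+n\theta_d\le\frac{9n\sqrt B}{\gamma}\,g.$$
Lemma 2.2(ii) now yields $\gamma B/n\le2\gamma^{-2}+9n\sqrt B/\gamma$, so $\sqrt B\le11n^2/\gamma^3$. The claim follows from Lemma 2.2(iii) and (3). ∎

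*Proof of Theorem 4.1:* Take
$$\eta=\frac{\sigma\xi\epsilon_p'\,4^{-\ell}}{\ell+1},\qquad K=\Bigl\lceil\frac{n^4}{\kappa_4}\log\frac n\eta\Bigr\rceil,\qquad M=\bigl\lceil(8\ell+4)\xi^{-K}\bigr\rceil.$$
Both $\log(n/\eta)$ and $\log(1/\xi)$ are $O(\Lambda)$, so $\log M=O(n^4\Lambda^2)$.

In the original algorithm, Lemma 4.4 applies to every iteration, and $\theta_p,\theta_d\le g$. Hence (1) holds once $g\le\min\{\epsilon_p',\epsilon_d'\}$. This takes $O(n^8\Lambda^2)$ iterations, proving (i).

Now consider the modified algorithm. For $k\le K+1$, Lemma 4.2(ii) gives
$$\theta_d^k\ge\xi^K\ge(8\ell+4)/M>\epsilon_d'.$$
At these indices the run has not stopped, $\chi_d=1$, and Lemma 4.4 applies. At $k_0=K+1$ we therefore have $\theta_d^{k_0}\le g_{k_0}\le\eta$ and $\phi_{k_0}=1$.

By (8) and (12), $\delta^2\le8\cdot4^{-\ell}$. By Lemma 4.3(ii), each further iteration decreases $\phi_k$ by at most $6\cdot2^{-\ell}$. But (1) requires $\theta_d^k\le\sigma/(4M)$, and hence $\phi_k\le1/4$. At least $(3/4)2^\ell/6=2^{\ell-3}$ further iterations are needed. ∎

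**Remark 4.5.** With tight safeguards and common step lengths, Theorem 3.1 shows that the modified algorithm becomes polynomial on the same problem when $\epsilon_p'$ is lowered to $\epsilon_d'$. Thus loosening a tolerance can increase the iteration count exponentially.

**Remark 4.6.** Equal absolute tolerances give no protection. Multiplying $A$, $b$, $\epsilon_p$ and $1/\gamma_p$ by one positive factor leaves the possible sequences $(x^k,z^k)$ unchanged. We may therefore arrange $\epsilon=\epsilon_p=\epsilon_d$ in Theorem 4.1.

## 5. Lower Bounds – II

We now match Theorem 3.1. In this section $\sigma\in(0,1]$ is fixed, and hidden constants may also depend on $\sigma$. Put $\nu=2+2/(\gamma\kappa_3)$.

**Theorem 5.1.** *For $0<\epsilon'\le1/2$, let*
$$\ell=\lceil\log_2(1/\epsilon')\rceil,\qquad \mathcal M=\{2^j:\ j=0,1,\dots,\lceil\nu\ell\rceil+1\},$$
*so that $n=\Theta(\log^2(1/\epsilon'))$. Suppose that $0<\epsilon_p'\le1$ and $\epsilon_d'<(\epsilon')^\nu$. Then every run of the modified algorithm on $\mathcal L(\ell,\sigma,\mathcal M)$ with common step lengths performs*
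$$\Omega\Bigl(\frac{\epsilon_p'}{n^7\epsilon'}\Bigr)$$
*iterations with $g_k>\epsilon$.*

We use many blocks because the value of $\theta_d$ at which the gap approaches $\epsilon$ depends on the run. One block will be active at that value.

*Proof:* The first iteration has $g_1>\epsilon$. We may therefore assume that $\epsilon_p'/(n^7\epsilon')$ exceeds a large constant. Recall that $\epsilon=n\epsilon'$ and $\xi=\Theta(n^{-2})$, and put $\eta=4\epsilon/\xi$. By (8) and (12),
$$\delta^2=O(\ell n^5\epsilon'/\epsilon_p'). \tag{14}$$
Our assumption then ensures that
$$\epsilon'\le\xi,\qquad \eta\le\min\{1/2,\sigma,\epsilon_p'\},\qquad \delta\le1/8.$$

Let $k_0$ and $k_1$ be the first indices with $g_k\le\eta$ and $g_k\le\epsilon$, respectively. If $k_1$ does not exist, there is nothing to prove. Otherwise $1<k_0\le k_1$, and Lemma 4.2(i) gives
$$\gamma\mu_{k_0}\ge2\xi\eta=8\epsilon,\qquad \gamma\mu_{k_1}\ge2\xi\epsilon\ge(\epsilon')^2. \tag{15}$$

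*The dual residual is not frozen up to $k_1$.* Let $k\le k_1$, and assume inductively that $\chi_d=1$ before iteration $k$. By (7), each earlier iteration $j$ multiplies $x_1$ by at most $\exp(\alpha_j/\gamma)$. Lemma 2.3 and $\mu_1=1$ give $\sum_{j<k}\alpha_j\le\kappa_3^{-1}\log(1/\mu_k)$. Hence, by (15),
$$\theta_d^k=z_1^k\ge\gamma\mu_k/x_1^k\ge\gamma\mu_k\cdot\mu_k^{1/(\gamma\kappa_3)}\ge(\epsilon')^\nu>\epsilon_d'.$$
This completes the induction. In particular $(\epsilon')^\nu\le\theta_d^{k_0}\le g_{k_0}\le\eta$, and Lemma 4.3 applies.

*One block is active between $k_0$ and $k_1$.* The product $x_1z_1$ is at least $8\epsilon$ at $k_0$ and at most $\epsilon$ at $k_1$. Since $x_1$ increases, $\theta_d^{k_1}\le\theta_d^{k_0}/8$. Since $(\epsilon')^\nu\le\theta_d^{k_0}\le\sigma$, some $M\in\mathcal M$ satisfies $2\sigma\le M\theta_d^{k_0}<4\sigma$. For this block,
$$\phi_{k_0}=1,\qquad \phi_{k_1}\le1/2.$$

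*The iterates travel far.* Starting at $k_0$, divide the run into stages. A stage ends at the first index at which $\phi$ has dropped by more than $2\delta$ since the stage began. By Lemma 4.3(ii), the drop in a stage is at most $4\delta$. Thus at least $\lfloor1/(8\delta)\rfloor\ge1/(16\delta)$ stages are completed by $k_1$.

If a stage runs from $k$ to $k'$, Lemma 4.3(i) gives
$$(x^k)^Tz^{k'}>2\eta\ge2(x^k)^Tz^k.$$
Some coordinate of $z$ has therefore doubled during the stage. By Lemma 2.2(i), an iteration multiplies each coordinate by at most $\exp(2\alpha\sqrt B/\gamma)$. Summing over the stages, we find
$$\sum_{k=k_0}^{k_1-1}\alpha_k\sqrt{B_k}\ge\frac{\gamma\log2}{32\,\delta}. \tag{16}$$

*Long steps use up the gap.* By (4) and Lemma 2.2(ii),
$$\log(g_{k+1}/g_k)\le2\gamma^{-2}\alpha_k-\gamma\alpha_k^2B_k/n.$$
Lemma 2.3 gives $\alpha_k\le\kappa_3^{-1}\log(g_k/g_{k+1})$. By (15), $g_{k_0}/g_{k_1}\le\eta/(\xi\epsilon)=4/\xi^2$. Therefore
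$$\sum_{k=k_0}^{k_1-1}\alpha_k^2B_k\le\frac n\gamma\Bigl(1+\frac{2}{\gamma^2\kappa_3}\Bigr)\log\frac{g_{k_0}}{g_{k_1}}=O(n\log n). \tag{17}$$

The Cauchy–Schwarz inequality, applied to (16) and (17), gives
$$k_1-k_0=\Omega\Bigl(\frac1{\delta^2\,n\log n}\Bigr).$$
The theorem follows from (14), since $\ell\log n=O(n)$. ∎

Suppose that $\epsilon'\le\epsilon_p'$ and the safeguards are tight. Theorem 3.1 then bounds the same count by $O(n\log(1/\epsilon')+n\epsilon_p'/\epsilon')$. The two bounds differ by a power of $\log(1/\epsilon')$.

The infeasibility theorems of [7] are stated in terms of feasible solutions, whereas the polynomial bounds of [8, 15] involve optimal ones. The next result shows that this difference matters even without freezing.

**Corollary 5.2.** *Take the problem and the dual tolerance of Theorem 5.1, and replace $b$ by $Ae$. The initial point $(e,0,e)$ then dominates the feasible solution $(e,0,c)$. Every run of the original algorithm with common step lengths performs $\Omega(1/(n^7\epsilon'))$ iterations with $g_k>\epsilon$. With tight safeguards, it performs $O(n/\epsilon')$ such iterations.*

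*Proof:* As long as $\theta_d>\epsilon_d'$, such a run is also a run of the modified algorithm on the unchanged problem with $\epsilon_p'=1$. Indeed, the two systems (2) coincide, and the primal condition in $\mathcal N$ holds automatically in both. The preceding proof shows that $\theta_d>\epsilon_d'$ up to $k_1$, so its lower bound applies. The upper bound is Theorem 3.1 with $h\le2$. ∎

## 6. Concluding Remarks

The slowdown comes from freezing one residual while the other is still being reduced. It can be avoided by setting $\chi_p=\chi_d=0$ when both residuals are within their tolerances, and $\chi_p=\chi_d=1$ otherwise.

To see this, assume the hypotheses of (b) and nonzero initial residuals. Before freezing, $\theta_p=\theta_d\le g/g_1$, so the proof of Theorem 3.1 applies with $H=0$. After freezing, $\Delta x^T\Delta z=0$, so Lemma 2.2 gives $\bar\alpha=\Omega(1/n)$. The iteration count is thus logarithmic in all three tolerances. The infeasibility test also survives: before freezing, $\theta_p=\theta_d>\min\{\epsilon_p',\epsilon_d'\}$, which is all that the proof of [7, Theorem 5.3] requires of the residuals.

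Our results have three limitations. First, the examples have no interior feasible solution and depend on the margin $1/\sigma$. They do not cover an initial point of size $2^L$ chosen from the encoding length $L$ of the problem. Second, the matching bounds count the iterations needed to reduce the gap, and they require a small dual tolerance. We have not determined the exact dependence of the total count on $\epsilon_d'$. Third, the bounds match only for common step lengths. Theorem 4.1 shows that distinct step lengths cannot restore polynomiality, but whether they can lower the exponent of $\epsilon_p'/\epsilon'$ remains open.
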